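# Multi-Agent Thompson Sampling Has Polylogarithmic Bayesian Regret per Agent in Systems of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Loosely coupled agents should be able to learn together at about the cost of learning alone. For a single agent with a smooth prior, that cost is a Bayesian regret of order $\log^2T$. The known Bayesian guarantees for multi-agent Thompson sampling (MATS) give order $\sqrt T$ per agent. We close this gap. With Gaussian priors and rewards, MATS has Bayesian regret $O(\tilde A\log^2T)$ on every coordination graph and at every horizon, where $\tilde A$ is the number of local arms. The bound contains no gaps and no other dependence on the size of the system. A matching lower bound holds for every policy on every sparse graph. For bounded means, we prove $O(\tilde A\log^3T)$ under any prior with bounded conditional densities. This result covers correlated priors and Poisson rewards, and extends to approximate maximisation. In contrast, the optimistic algorithm MAUCE loses at least order $\sqrt{T/\log T}$ per agent in large systems. The main tool is an isolation lemma for martingales, and the upper bounds hold for arbitrary combinatorial action sets.

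## Introduction

A wind farm or a network of traffic lights may contain hundreds of controllers, each of which interacts with only a few others. A basic question is how much reward each controller loses while the team learns to coordinate, and whether this loss grows with the team.

Verstraeten et al. [1] introduced MATS for this setting. For $\rho$ groups, $\tilde A$ local arms and $\sigma$-subgaussian rewards, they bounded its Bayesian regret by $O\big(\sqrt{\sigma^2\tilde A\rho T\log(\tilde AT)}\big)$. On a sparse graph, this is $\sqrt T$ per agent up to logarithms. A lone agent with a regular prior density loses only order $\log^2T$ [3]. The experiments in [1] also show a large advantage of MATS over MAUCE [2], which the existing bounds do not reflect.

The usual route to logarithmic regret goes through the gap between the two best joint arms. This gap shrinks as agents are added. Sparsity does not localise the problem either, since a small change in one local mean can alter the optimal actions of arbitrarily many agents.

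We give an analysis that does not use gaps. The regret of MATS can be written as a correlation between the reward noise and the probabilities with which local arms are pulled. We show that, under a smooth prior, no martingale of nearly optimal decisions can correlate strongly with fresh noise (Lemma 2). This bounds the regret in terms of its own square root.

The resulting bounds are linear in $\tilde A$ and polylogarithmic in $T$ (Theorems 1 and 2). In the Gaussian model on sparse graphs, MATS has regret $\Theta(\log^2T)$ per agent. It is within a constant factor of the Bayes-optimal policy, uniformly in the number of agents and the horizon (Corollary 1).

## Problem statement

We use the model of [1, 2] in vector notation.

**Definition 1.** A *multi-agent multi-armed bandit* (MAMAB) has $m$ agents with finite action sets $\mathcal A_i$, and $\rho$ non-empty groups of agents, which may overlap.

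- A *local arm* is a group together with an action for each of its members. The local arms are numbered $j=1,\dots,\tilde A$.
- A *joint arm* is an element of $\mathcal A=\prod_i\mathcal A_i$. We identify it with the vector $x\in\{0,1\}^{\tilde A}$ that marks the local arms it pulls.
- An *environment* $\vartheta$ assigns to local arm $j$ a reward distribution with mean $\mu_j$. The $i$th pull of $j$ reveals a reward $X_{j,i}$. Given $\vartheta$, all these rewards are independent.

Let $K$ be the convex hull of the joint arms, and let $F(y)=\max_{x\in K}\langle y,x\rangle$. The coordination graph joins each group to its members.

**Definition 2.** A MAMAB is *$(k,d,D)$-sparse* if every agent has between $2$ and $k$ actions, every group has at most $d$ agents, and every agent is in between $1$ and $D$ groups. In this case $\tilde A\le Dk^dm$.

**Definition 3.** Let $\vartheta$ be drawn from a known prior. The *Bayesian regret* of a policy $\pi$ that pulls $x_1,\dots,x_T$ is
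$$\mathbb E[R(T,\pi)]=\sum_{t=1}^T\mathbb E\big[F(\mu)-\langle\mu,x_t\rangle\big].$$

We write $\mathcal H_u$ for the history of the first $u$ rounds, and $n_{u,j}$ for the number of pulls of $j$ in those rounds. Given $\vartheta$ and $\mathcal H_u$, the unrevealed rewards are independent and have their original distributions.

## Multi-agent Thompson sampling

Let $\mathcal O$ be a measurable routine that maps a vector of local means to a joint arm. In round $u+1$, MATS does the following:

1. It draws $\tilde\mu$ from the posterior of $\mu$ given $\mathcal H_u$.
2. It pulls $x_{u+1}=\mathcal O(\tilde\mu)$ and observes the local rewards.

For a product prior and exact maximisation by variable elimination, this is the algorithm of [1]. We also allow approximate routines such as max-plus. Put
$$x^\circ=\mathcal O(\mu),\qquad \varepsilon=\mathbb E\big[F(\mu)-\langle\mu,x^\circ\rangle\big],$$
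so that $\varepsilon=0$ for exact maximisation.

MATS is a probability matching method:
$$q_u:=\mathbb E[x^\circ\mid\mathcal H_u]=\mathbb E[x_{u+1}\mid\mathcal H_u].$$
Hence $(q_u)$ is a martingale in $K$. The expected regret of round $u+1$ is
$$r_u=\mathbb E\big[F(\mu)-\langle\mu,q_u\rangle\big]=\varepsilon+\sum_j\mathbb E[c_{u,j}],\qquad c_{u,j}:=\operatorname{Cov}(\mu_j,x_j^\circ\mid\mathcal H_u).\tag{1}$$

In proving upper bounds we take $T=2^J$ with $J\ge2$. Rounding a horizon $T\ge2$ up to this form at most doubles it. The *epochs* are the intervals $[t,2t)$ with $t=1,2,4,\dots,T/2$.

Let $R=\sum_{u<T}r_u$ and $\underline r_t=\min_{u\le t}r_u$. Since $t\,\underline r_t\le2\sum_{t/2<u\le t}r_u$, the Cauchy–Schwarz inequality gives
$$\sum_{t=1,2,4,\dots,T/2}\sqrt{t\,\underline r_t}\le\sqrt{2JR}.\tag{2}$$

## Bayesian regret analysis

This section does not use the product structure of $\mathcal A$. The joint arms may form any non-empty subset of $\{0,1\}^{\tilde A}$.

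**Assumption 1.** Each $\mu_j$ is integrable and, conditionally on the other means, has a density bounded by $L$.

For a Lipschitz function $W$ on $[0,1]$, let $\|W'\|^2=\int_0^1W'(z)^2dz$. We apply $W$ to vectors coordinatewise.

**Lemma 1.** *(Nonlinear isolation)* Let Assumption 1 hold and let $\psi:K\to\mathbb R$ be bounded. Let $\xi$ be independent of $\mu$, with independent centred coordinates of variance at most $v$. Then
$$\mathbb E\sup_{q\in K}\big\{\langle\mu,q\rangle+\psi(q)+\langle\xi,W(q)\rangle\big\}\le\mathbb E\sup_{q\in K}\big\{\langle\mu,q\rangle+\psi(q)\big\}+\tfrac12\tilde ALv\|W'\|^2 .$$

*Proof.* Both suprema can be taken over a countable dense subset of the graph of $\psi$. By monotone convergence, we may therefore replace $K$ by a finite subset. We add the terms $\xi_jW(q_j)$ one at a time, and show that each raises the expectation by at most $\frac12Lv\|W'\|^2$.

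Condition on $\xi_1,\dots,\xi_{j-1}$ and on all means except $\mu_j$. Let $z_0<\dots<z_p$ be the possible values of $q_j$. At $\mu_j=y$ and $\xi_j=s$, the supremum has the form
$$g_s(y)=\max_i\{yz_i+a_i+sW(z_i)\}.$$
Replace $z_i\mapsto a_i$ by its least concave majorant. This leaves $g_0$ unchanged and can only increase $g_s$. Put
$$\delta_i=z_i-z_{i-1},\qquad\tau_i=\frac{a_{i-1}-a_i}{\delta_i},\qquad w_i=\frac{W(z_i)-W(z_{i-1})}{\delta_i}.$$
Then
$$g_s(y)-\big(yz_0+a_0+sW(z_0)\big)=\max_{0\le l\le p}\sum_{i=1}^l\delta_i(y-\tau_i+sw_i)\le\sum_{i=1}^p\delta_i(y-\tau_i+sw_i)_+ .$$
Equality holds at $s=0$, because the $\tau_i$ are nondecreasing. Hence
$$\mathbb E\,g_{\xi_j}(y)-g_0(y)\le\sum_i\delta_i\big[\mathbb E(y-\tau_i+\xi_jw_i)_+-(y-\tau_i)_+\big].$$
Since $\xi_j$ is centred, the $i$th bracket is nonnegative and its integral over $y\in\mathbb R$ is $\frac12w_i^2\,\mathbb E\xi_j^2$. The conditional density of $\mu_j$ is at most $L$, and $\sum_i\delta_iw_i^2\le\|W'\|^2$ by Cauchy–Schwarz. ∎

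**Lemma 2.** *(Martingale isolation)* Let $\mu,\xi,v$ be as in Lemma 1. Let $p_0,\dots,p_N$ be a $K$-valued martingale for a filtration $(\mathcal G_i)$, with any dependence on $\mu$. Let $\zeta_1,\dots,\zeta_N$ be integrable random vectors such that
$$\mathbb E[\phi(\zeta_i)\mid\mathcal G_{i-1}]\le\mathbb E\,\phi(\xi)\quad\text{for every convex Lipschitz }\phi.\tag{3}$$
Then
$$\sum_{i=1}^N\mathbb E\langle\zeta_i,W(p_i)\rangle\le\sqrt{2\tilde ALNv\|W'\|^2\;\mathbb E\big[F(\mu)-\langle\mu,p_0\rangle\big]}.$$

*Proof.* Fix $\alpha>0$. Start from $G_N=F$ and $\psi_N=0$ on $K$, and define backwards
$$G_{i-1}(y)=\mathbb E\sup_{q\in K}\big\{\langle y,q\rangle+\psi_i(q)+\alpha\langle\xi,W(q)\rangle\big\},\qquad\psi_{i-1}(q)=\inf_y\{G_{i-1}(y)-\langle y,q\rangle\}.$$
By induction, $G_i$ is convex and $G_i-F$ is bounded. The infimum defining $\psi_i$ is therefore bounded on $K$ and equals $-\infty$ elsewhere. Convex duality gives $G_i(y)=\sup_{q\in K}\{\langle y,q\rangle+\psi_i(q)\}$. Applying Lemma 1 at each step,
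$$\mathbb E\,G_0(\mu)\le\mathbb E\,F(\mu)+\tfrac12\alpha^2\tilde ALNv\|W'\|^2.\tag{4}$$

The supremum in the definition of $G_{i-1}(y)$ is a convex Lipschitz function of $\xi$. For each fixed $y$, the martingale property and (3) thus give
$$\langle y,p_{i-1}\rangle+\mathbb E\big[\psi_i(p_i)+\alpha\langle\zeta_i,W(p_i)\rangle\mid\mathcal G_{i-1}\big]\le G_{i-1}(y).$$
Taking the infimum over rational $y$ shows that the conditional expectation is at most $\psi_{i-1}(p_{i-1})$. Summing over $i$,
$$\alpha\sum_i\mathbb E\langle\zeta_i,W(p_i)\rangle\le\mathbb E\,\psi_0(p_0)\le\mathbb E\big[G_0(\mu)-\langle\mu,p_0\rangle\big].$$
Insert (4), divide by $\alpha$ and optimise over $\alpha$. ∎

The lemma does not require $\zeta_i$ to be $\mathcal G_i$-measurable.

### General priors and rewards

**Assumption 2.** All means lie in $[0,1]$, and
$$\mathbb E\big[e^{\lambda(X_{j,1}-\mu_j)}\mid\vartheta\big]\le e^{\sigma^2\lambda^2/2}\qquad\text{for }|\lambda|\le1/\sigma .$$

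This covers $\sigma$-subgaussian rewards with such means. It also covers Poisson rewards with $\sigma=\sqrt2$, because $e^\lambda-1-\lambda\le\lambda^2$ for $|\lambda|\le1$.

Local arms are pulled at very different rates, so we give each its own time scale. Put $\theta_h=16J/h$. For $u$ in an epoch $[t,2t)$ with $t\ge2$, the *lag* of $j$ at time $u$ is the largest $h\in\{1,2,4,\dots,t/2\}$ with $q_{u-h,j}\le\theta_h$. It exists because $\theta_1>1$.

Let $\chi^h_{u,j}$ be the indicator that the lag equals $h$. It is $\mathcal H_{u-h}$-measurable. Define
$$\zeta^h_{u,j}=\frac{\chi^h_{u,j}}J\sum_{i=1}^J\big(X_{j,\,n_{u-h,j}+i}-\mu_j\big).$$
Sums over $u$ and $h$ below run over the pairs just described.

**Lemma 3.** *(Regret as correlation with noise)* Under Assumption 2, for every $j$,
$$\sum_{u=2}^{T-1}\mathbb E[c_{u,j}]\le\sum_{u,h}\mathbb E\big[\zeta^h_{u,j}\,q_{u,j}\big]+7J^2 .$$

*Proof.* We drop the index $j$. Fix $u,h,i$, and write $\chi=\chi^h_u$ and $X=X_{n_{u-h}+i}$. Let $O=\{n_u\ge n_{u-h}+i\}$ be the event that $X$ is revealed by time $u$. Three facts hold:

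- $X-\mu$ is centred given $\vartheta$ and $\mathcal H_{u-h}$.
- Outside $O$, it is also centred given $\vartheta$ and $\mathcal H_u$.
- $\chi1_OX$ is $\mathcal H_u$-measurable, and so is orthogonal to $q_u-x^\circ$.

Using them in this order,
$$\mathbb E[\chi(X-\mu)q_u]=\mathbb E[\chi(X-\mu)(q_u-x^\circ)]=\mathbb E[\chi1_O(X-\mu)(q_u-x^\circ)]=\mathbb E[\chi1_Oc_u].$$
Average over $i$ and sum over $h$. Since $|c_u|\le q_u=\mathbb E[x_{u+1}\mid\mathcal H_u]$,
$$\mathbb E[c_u]\le\sum_h\mathbb E[\zeta_u^hq_u]+\sum_h\mathbb E\big[\chi^h_u\,x_{u+1}1\{n_u-n_{u-h}<J\}\big].\tag{5}$$

It remains to sum the last term over $u$. Call $u$ *$h$-thin* if $x_{u+1}=1$ and $n_u-n_{u-h}<J$. Any $h$ consecutive times contain at most $J$ that are $h$-thin, since otherwise the last of these would have $n_u-n_{u-h}\ge J$. The maximal lags $h=t/2$ therefore contribute at most $2J$ per epoch.

If the lag $h$ is not maximal, then $q_{u-2h}>\theta_h/2$. We fix $h$ and separate two cases.

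*Case 1: $q_s\ge\theta_h/4$ for all $s\in[u-h,u)$.* Because $\mathbb E[e^{-x_{s+1}}\mid\mathcal H_s]\le e^{-q_s/2}$, we have
$$\mathbb E\exp\Big(\tfrac12\sum_{s=u-h}^{u-1}q_s-(n_u-n_{u-h})\Big)\le1 .$$
When Case 1 occurs and $u$ is $h$-thin, the exponent exceeds $J$. This has probability at most $e^{-J}\le1/T$, so the contribution of all $u$ is at most $1$.

*Case 2: $q_s<\theta_h/4$ for some $s\in[u-h,u)$.* Then $q$ completes a downcrossing of $[\theta_h/4,\theta_h/2]$ during $(u-2h,u)$. Each downcrossing accounts for at most $2J$ times that are $h$-thin. By Doob's upcrossing inequality, a nonnegative martingale has at most one expected upcrossing of an interval $[a,2a]$, and so at most two expected downcrossings. The contribution is at most $4J$.

There are at most $J$ epochs and $J$ lags. The last term of (5) thus sums to at most $2J^2+J(1+4J)\le7J^2$. ∎

**Lemma 4.** *(Truncation)* Under Assumption 2, for every $j$ and $h$,
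$$\sum_u\mathbb E\big[\zeta^h_{u,j}(q_{u,j}-\theta_h)_+\big]\le33\sigma J .$$

*Proof.* We again drop $j$. Chernoff's bound gives
$$P\big(|\zeta_u^h|>y\mid\vartheta,\mathcal H_{u-h}\big)\le2\exp\Big(\frac{\sigma^2\lambda^2}{2J}-\lambda y\Big),\qquad0\le\lambda\le J/\sigma.\tag{6}$$
With $\lambda=J/\sigma$, we obtain $\mathbb E(|\zeta^h_u|-2\sigma)_+\le(2\sigma/J)e^{-3J/2}\le\sigma/T$.

Put $a_u=\mathbb E(q_u-\theta_h)_+$. The process $(q_u-\theta_h)_+$ is a submartingale, and it vanishes at time $u-h$ when $\chi_u^h=1$. Hence $\mathbb E[\chi^h_u(q_u-\theta_h)_+]\le a_u-a_{u-h}$.

Moreover, $a_u=q_0-\mathbb E\min(q_u,\theta_h)$ is nondecreasing and increases by at most $\theta_h$ in total. So $\sum_u(a_u-a_{u-h})\le h\theta_h=16J$. The sum in the lemma is at most $2\sigma\cdot16J+\sigma$. ∎

**Theorem 1.** Under Assumptions 1 and 2, for every MAMAB and every $T\ge2$,
$$\mathbb E[R(T,\mathrm{MATS})]\le C\tilde A\big(L\sigma^2\log^3T+\log^2T\big)+4\varepsilon T,$$
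where $C$ is a universal constant.

*Proof.* We first verify (3) for $\zeta^h_u$. Given $\vartheta$ and $\mathcal H_{u-h}$, its coordinates are independent and centred. By (6) with $\lambda=\sqrt J/\sigma$, their absolute values are stochastically dominated by $\sigma(2+\Xi)/\sqrt J$, where $\Xi$ is a standard exponential variable.

For a centred real variable $V$, an independent copy $V'$, an independent uniform sign $\varsigma$ and a convex $\phi$,
$$\mathbb E\phi(V)\le\mathbb E\phi(\varsigma(V-V'))\le\mathbb E\phi(2\varsigma|V|).$$
Also, $\phi(a)+\phi(-a)$ is nondecreasing in $a\ge0$. Replacing one coordinate at a time proves (3), conditionally on any sub-$\sigma$-field of $\mathcal H_{u-h}$. The coordinates of $\xi$ are independent copies of $2\varsigma\sigma(2+\Xi)/\sqrt J$, so $v=40\sigma^2/J$.

Let $W_h(z)=\min(z,\theta_h)$, for which $\|W_h'\|^2\le16J/h$. Fix an epoch $[t,2t)$ and a lag $h\le t/2$. Let $u_1<\dots<u_N$, with $N=t/h$, be the times of the epoch in one residue class modulo $h$.

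Take $\mathcal G_i=\mathcal H_{u_i}$ and $p_i=q_{u_i}$, where $u_0\le t/2$ is chosen with $r_{u_0}=\underline r_{t/2}$. Then $\mathcal G_{i-1}\subseteq\mathcal H_{u_i-h}$, and Lemma 2 gives
$$\sum_{i=1}^N\mathbb E\langle\zeta^h_{u_i},W_h(q_{u_i})\rangle\le\frac1h\sqrt{2560\,\tilde AL\sigma^2\,(t/2)\,\underline r_{t/2}} .$$
Sum over the $h$ residue classes, over at most $J$ lags, and over the epochs using (2). The total is at most $\sqrt{BR}$, where $B=5120\,\tilde AL\sigma^2J^3$.

Now $z=W_h(z)+(z-\theta_h)_+$ and $c_{0,j},c_{1,j}\le1$. Equation (1) and Lemmas 3 and 4 therefore give
$$R\le\varepsilon T+\tilde A\big(2+7J^2+33\sigma J^2\big)+\sqrt{BR}.$$
Use $\sqrt{BR}\le(B+R)/2$ and solve for $R$. Since $L\ge1$, we have $2\sigma\le1+L\sigma^2$. Rounding up the horizon completes the proof. ∎

### Gaussian priors and rewards

One logarithm in Theorem 1 comes from treating the lags separately. In the Gaussian model we can treat all time scales at once.

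**Assumption 3.** The means are independent Gaussians with arbitrary expectations and variance $\sigma_0^2$. The rewards are Gaussian with variance $\sigma^2$. The maximisation is exact.

Assumption 1 then holds with $L=1/(\sigma_0\sqrt{2\pi})$. From here on, $W(z)=2\sqrt{z+1/T}$, so that $\|W'\|^2=\log(1+T)\le J$.

For $\lambda\in[0,1]^{\tilde A}$ and a standard Gaussian vector $\Gamma$, let
$$P_\lambda g(z)=\mathbb E\,g\Big(\big(\lambda_iz_i+\sqrt{1-\lambda_i^2}\,\Gamma_i\big)_i\Big).$$
Nelson's hypercontractive inequality [6] states that $\|P_\lambda g\|_2\le\|g\|_p$ under the standard Gaussian measure whenever $p\ge1+\max_i\lambda_i^2$.

**Lemma 5.** *(Small Gaussian observations)* Let $(Z_i,Y_i)$, $i\le\tilde A$, be independent centred Gaussian families, where $Z_i$ is a standard normal variable and $\operatorname{Var}(\mathbb E[Z_i\mid Y_i])\le1/(4J)$. Let $f:\mathbb R^{\tilde A}\to[0,1]$ be nondecreasing in coordinate $j$. Suppose that $q=\mathbb Ef(Z)$ and $b=\mathbb E[Z_jf(Z)]$ are at least $1/T$. If $\zeta$ is a linear functional of $Y_j$ with $\gamma=\mathbb E[\zeta Z_j]\ge0$, then
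$$\mathbb E\big[\zeta\,W(\mathbb E[f(Z)\mid Y])\big]\ge\frac{\gamma b}{\sqrt{6q}} .$$

*Proof.* Write $\mathbb E[Z_i\mid Y_i]=\lambda_i\omega_i$, with $\lambda_i\ge0$ and $\omega$ standard Gaussian. Use an auxiliary independent $\omega_i$ if $\lambda_i=0$. Then $q':=\mathbb E[f(Z)\mid Y]=P_\lambda f(\omega)$.

Let $g(z)=\mathbb Ef((z+\Gamma)/\sqrt2)$ and
$$\beta_0(z)=\sqrt2\,\partial_jg(z)=\sqrt2\,\mathbb E\big[\Gamma_jf((z+\Gamma)/\sqrt2)\big].$$
The function $\beta_0$ is nonnegative by monotonicity, is at most $1/\sqrt\pi$, and has Gaussian mean $b$. Since $P_\lambda f=P_{\sqrt2\lambda}g$, we have $\partial q'/\partial\omega_j=\lambda_j\beta$ with $\beta=P_{\sqrt2\lambda}\beta_0(\omega)$. Gaussian integration by parts and $\gamma=\lambda_j\mathbb E[\zeta\omega_j]$ give
$$\mathbb E[\zeta W(q')]=\gamma\,\mathbb E\big[\beta\,(q'+1/T)^{-1/2}\big].\tag{7}$$

Let $p=1+1/(2J)$. As $f$ and $\beta_0$ take values in $[0,1]$, hypercontractivity yields
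$$\mathbb E[\beta q']\le\|\beta\|_2\|q'\|_2\le(bq)^{1/p}\le bq\,T^{1/J}=2bq .$$
Hence $\mathbb E[\beta(q'+1/T)]\le3bq$. Apply Jensen's inequality to $z\mapsto z^{-1/2}$ under the probability density $\beta/b$. The right side of (7) is at least $\gamma b/\sqrt{3q}$, which implies the claim. ∎

**Theorem 2.** Under Assumption 3, for every MAMAB and every $T\ge2$,
$$\mathbb E[R(T,\mathrm{MATS})]\le C\tilde A\Big(\frac{\sigma^2}{\sigma_0}\log^2T+\sigma_0\log T\Big),$$
where $C$ is a universal constant.

*Proof.* Write $X_{j,i}=Y_j(i)-Y_j(i-1)$, where $Y_j(\tau)=\tau\mu_j+\sigma B_j(\tau)$ and the $B_j$ are independent Brownian motions. The policy uses only revealed rewards and independent randomisation. So, given $\mathcal H_u$, the pairs $(\mu_j,Y_j)$ are independent Gaussian families. If $Y_j$ is also revealed up to an $\mathcal H_u$-measurable time $\tau\ge n_{u,j}$, the variance of $\mu_j$ becomes
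$$\frac{\sigma^2}{\tau+\sigma^2/\sigma_0^2}.\tag{8}$$

Let $s_{u,j}^2=\operatorname{Var}(\mu_j\mid\mathcal H_u)$, and let $Z_j$ be $\mu_j$ standardised given $\mathcal H_u$. Then $c_{u,j}=s_{u,j}b_{u,j}$, with $b_{u,j}=\mathbb E[Z_jx^\circ_j\mid\mathcal H_u]$. Exact maximisation makes $x_j^\circ$ nondecreasing in $\mu_j$, so $0\le b_{u,j}\le1$. Splitting $Z_j$ at $\sqrt{2J}$ gives
$$b_{u,j}\le\sqrt{2J}\,q_{u,j}+1/T.\tag{9}$$

*Step 1: a larger filtration.* For the analysis only, we reveal each path slightly ahead of the algorithm. The lead $U_{u,j}$ starts at $U_{0,j}=0$. Call $(u,j)$ *active* if
$$n_{u,j}\ge10J^2,\qquad U_{u,j}\le2J,\qquad\min(q_{u,j},b_{u,j})\ge1/T .$$
Set $\eta_{u,j}=q_{u,j}/2$ for active pairs and $\eta_{u,j}=0$ otherwise. Then update
$$U_{u+1,j}=(U_{u,j}+\eta_{u,j}-x_{u+1,j})_+ .$$
Both $U_{u,j}$ and $\eta_{u,j}$ are $\mathcal H_u$-measurable.

Let $\mathcal F_u^-$ consist of $\mathcal H_u$ and each path $Y_j$ up to time $n_{u,j}+U_{u,j}$. Let $\mathcal F_u$ extend each path by a further time $\eta_{u,j}$. The update rule ensures that $\mathcal F_{u-1}\subseteq\mathcal F^-_u\subseteq\mathcal F_u$.

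We always have $U_{u,j}+\eta_{u,j}\le2J+\frac12$, and this quantity is zero while $n_{u,j}<10J^2$. By (8), passing from $\mathcal H_u$ to $\mathcal F_u$ therefore removes at most a fraction $1/(4J)$ of each posterior variance.

*Step 2: active pairs.* If $(u,j)$ is active, let $\zeta_{u,j}$ be the increment of $Y_j$ over the extension of length $\eta=\eta_{u,j}$, standardised given $\mathcal F^-_u$. Otherwise let $\zeta_{u,j}=0$. Given $\mathcal F_u^-$, these variables are independent, and each is standard normal or zero. So (3) holds with a standard Gaussian $\xi$.

For an active pair, put $v^-=\operatorname{Var}(\mu_j\mid\mathcal F_u^-)$. Then $v^-\ge\frac34s_{u,j}^2$ and $\eta v^-\le\sigma^2/20$, so
$$\mathbb E[\zeta_{u,j}Z_j\mid\mathcal H_u]=\frac{\eta v^-}{s_{u,j}\sqrt{\eta^2v^-+\eta\sigma^2}}\ge\frac{s_{u,j}\sqrt{q_{u,j}}}{2\sigma}.$$
Let $q'_u=\mathbb E[x^\circ\mid\mathcal F_u]$. Applying Lemma 5 conditionally on $\mathcal H_u$ gives
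$$\mathbb E\big[\zeta_{u,j}W(q'_{u,j})\mid\mathcal H_u\big]\ge\frac{c_{u,j}}{5\sigma}.$$

In the epoch $[t,2t)$, apply Lemma 2 to the martingale $q_{u_0},q'_t,\dots,q'_{2t-1}$, where $u_0\le t$ and $r_{u_0}=\underline r_t$. Summing over epochs with (2),
$$\mathbb E\sum_{(u,j)\text{ active}}c_{u,j}\le5\sigma\sum_t\sqrt{2\tilde ALJ\,t\,\underline r_t}\le\sqrt{100\,\tilde AL\sigma^2J^2R}.\tag{10}$$

*Step 3: inactive pairs.* Fix $j$ and consider the times with $n_{u,j}<10J^2$. Use (9), and replace $q_{u,j}$ by $x_{u+1,j}$ inside the expectation. These times contribute at most
$$\sqrt{2J}\Big(\sigma_0+\sum_{n=1}^{10J^2}\frac\sigma{\sqrt n}\Big)+\sigma_0 .$$

At all other times, $s_{u,j}\le\sigma$. By (9), those with $\min(q_{u,j},b_{u,j})<1/T$ contribute at most $\sigma(\sqrt{2J}+1)$.

Finally,
$$\mathbb E[e^{U_{u+1,j}}\mid\mathcal H_u]\le1+e^{U_{u,j}+q_{u,j}/2}\,\mathbb E[e^{-x_{u+1,j}}\mid\mathcal H_u]\le1+e^{U_{u,j}} .$$
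Hence $P(U_{u,j}>2J)\le Te^{-2J}\le1/T$, and the times with $U_{u,j}>2J$ contribute at most $\sigma$.

Combining these bounds with (1) and (10), and solving for $R$ as before,
$$R\le100\,\tilde AL\sigma^2J^2+C\tilde A\big(\sigma J^{3/2}+\sigma_0J^{1/2}\big).$$
The theorem follows from $2\sigma J^{3/2}\le\sigma^2J^2/\sigma_0+\sigma_0J$. ∎

## Lower bounds

In this section the MAMAB is $(k,d,D)$-sparse. The positive constants $c,c_1,C,T_0$ depend only on $k,d,D$.

Let $\mathcal N_i$ be the union of the groups that contain agent $i$, and let $\mathcal E_i$ be the set of groups that meet $\mathcal N_i$. Then $|\mathcal E_i|\le M:=dD^2$, and each group lies in at most $d^2D$ of the sets $\mathcal E_i$. A greedy choice gives a set $I$ of at least $cm$ agents whose sets $\mathcal E_i$ are disjoint.

Let $\Delta_i(x)\ge0$ be the largest gain in mean reward obtainable from $x$ by changing only actions in $\mathcal N_i$. For $i\in I$, these changes affect disjoint sets of groups, so
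$$F(\mu)-\langle\mu,x\rangle\ge\sum_{i\in I}\Delta_i(x).\tag{11}$$

**Theorem 3.** Let the means be independent standard Gaussians, and let the rewards be Gaussian with variance $1$. For every policy $\pi$ and every $T\ge2$,
$$\mathbb E[R(T,\pi)]\ge c\,m\log^2T .$$

*Proof.* Fix $i\in I$. Consider two configurations $\mathbf0$ and $\mathbf1$ of $\mathcal N_i$. Agent $i$ takes its first action in $\mathbf0$ and its second in $\mathbf1$, and the other agents take their first action in both. Call a local arm *good* if its group contains $i$ and it agrees with $\mathbf0$ or $\mathbf1$. Fix a good local arm $j$ that agrees with $\mathbf1$.

With probability at least $c$, the following two conditions hold:

- All good local arms other than $j$ have means in $[2M,2M+1/D]$.
- All local arms of $\mathcal E_i$ that are not good have means in $[0,1]$.

Condition on all means except $\mu_j$, within this event. The value of $\mathbf1$ minus the value of $\mathbf0$ is $\mu_j-\tau$, for some fixed $\tau\in[2M-1,2M+1]$.

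Suppose that $|\mu_j-\tau|\le1$. Any other configuration of $\mathcal N_i$ uses a local arm that is not good in some group containing $i$. Switching to $\mathbf0$ gains at least $2M-1$ in that group and loses at most $2$ in each other group of $\mathcal E_i$. Such a configuration has $\Delta_i\ge1$.

For $y\in(0,1]$, let $P_\pm$ be the law of the history when $\mu_j=\tau\pm y$. Let $R_\pm$ be the corresponding expectation of $\sum_t\Delta_i(x_t)$. Under $P_-$, every pull of $j$ costs at least $y$. Under $P_+$, every round without a pull of $j$ costs at least $y$. By the chain rule,
$$\mathrm{KL}(P_-,P_+)=2y^2\,\mathbb E_-[n_{T,j}]\le z:=2y(R_-+R_+).$$

The Bretagnolle–Huber inequality [5, Theorem 14.2] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. With $A=\{n_{T,j}\ge T/2\}$, it gives $R_-+R_+\ge\frac14yTe^{-z}$. Thus $e^{2z}\ge2ze^z\ge y^2T$, and
$$R_-+R_+\ge\frac{\log(y^2T)}{4y}.$$
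The right side integrates to $\frac1{16}\log^2T$ over $y\in[T^{-1/2},1]$. The density of $\mu_j$ is at least $c$ on $[2M-2,2M+2]$. Summing over $i\in I$ with (11) proves the theorem. ∎

For local rewards in $[0,1]$, MAUCE [2] maximises the estimated reward plus a bonus for the whole joint arm. We initialise it with one free observation of each local arm, and call $1+n_{t-1,j}$ the *count* of $j$ in round $t$. With $\hat\mu$ the vector of empirical means, its index is
$$\langle\hat\mu,x\rangle+\sqrt{\tfrac12\log(t|\mathcal A|)\,S_t(x)},\qquad S_t(x)=\sum_j\frac{x_j}{1+n_{t-1,j}} .$$

**Theorem 4.** Let the rewards be Bernoulli, with independent uniform priors on the means. If $T_0\le T\le m$, then
$$\mathbb E[R(T,\mathrm{MAUCE})]\ge c\,m\sqrt{T/\log T}.$$

*Proof.* We have $\sum_{t\le T}S_t(x_t)\le\tilde A(1+\log T)$. Since $m\ge T$, at least $T/2$ rounds satisfy $S_t(x_t)+1\le Cm\log T/T$. Call these rounds *typical*. As $|\mathcal A|\ge2^m$, raising $S_t$ by $s\le1$ in a typical round raises the bonus by at least $c_1s\sqrt{T/\log T}$.

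Fix a local arm $j$ and put $\nu=1+n_{T,j}$. Switching the agents of its group to $j$ affects a fixed set of at most $M$ groups. There are at most $2M^2k^d\nu$ rounds in which one of these groups pulls a local arm of count at most $2M\nu$.

If $2M^2k^d\nu<T/2$, some typical round is not of this kind. In that round, the switch raises $S_t$ by at least $1/\nu-M/(2M\nu)=1/(2\nu)$, and lowers the estimated reward by at most $M$. Since $x_t$ maximises the index, $c_1\sqrt{T/\log T}\le2M\nu$. In either case $\nu\ge c\sqrt{T/\log T}$. For $T\ge T_0$, every local arm is therefore pulled at least $c\sqrt{T/\log T}$ times, after decreasing $c$.

Now fix $i\in I$ and consider the groups that contain $i$. With probability at least $c$, their local arms have mean at least $2/3$ when $i$ takes its first action, and at most $1/3$ otherwise. Every round in which $i$ takes its second action then has $\Delta_i\ge1/3$. Apply (11). ∎

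**Corollary 1.** On every $(k,d,D)$-sparse MAMAB, in the model of Theorem 3 and with exact maximisation,
$$c\log^2T\le\inf_\pi\frac{\mathbb E[R(T,\pi)]}m\le\frac{\mathbb E[R(T,\mathrm{MATS})]}m\le C\log^2T\qquad\text{for all }m\ge1,\ T\ge2 .$$
In the model of Theorem 4, the regret per agent is at most $C\log^3T$ for MATS with exact maximisation. For MAUCE it is at least $c\sqrt{T/\log T}$ when $T_0\le T\le m$.

*Proof.* Combine Theorems 1–4 with $\tilde A\le Dk^dm$. ∎

## Discussion

Corollary 1 says that an agent in a sparse Gaussian system pays the same order of regret as an agent that learns alone. There is no initial phase whose length grows with $m$. No assumption on induced width or decay of correlations is needed, so the result applies equally to chains and expanders.

Theorem 1 also addresses two cases that lie outside the guarantee of [1]. It allows Poisson rewards with bounded means. It also allows max-plus in place of variable elimination, at a price proportional to the routine's average error under the prior.

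Some condition on the prior is necessary. If non-interacting agents have gaps of order $\sigma/\sqrt T$ with unknown signs, every policy loses order $\sigma\sqrt T$ per agent [5]. The bound of [1] remains the relevant one for such priors.

The results have limitations. They concern a correctly specified prior and exact posterior sampling, and we have not optimised the constants. The Jeffreys priors used in the experiments of [1] are unbounded or improper, so Assumption 1 does not cover them. We do not know whether $\log^3T$ can be replaced by $\log^2T$ in the full generality of Theorem 1.

## Related work

A MAMAB is a combinatorial semi-bandit. The standard Bayesian bounds for Thompson sampling in such problems grow as $\sqrt T$ [1, 7, 8], and Wen et al. [8] also consider approximate maximisation. Bubeck and Sellke [9] obtain bounds that scale with the square root of the optimal loss. Our analysis follows theirs in studying the martingale of marginal probabilities and in ending with a self-bounding inequality. Convex potentials of this martingale appear in the work of Zimmert and Lattimore [10].

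The closest earlier results are those of Lai [3] and Atsidakou et al. [4]. Lai found the asymptotic $\log^2T$ rate for a single agent, and Theorem 3 adapts his idea of integrating over the gap. Atsidakou et al. proved finite-time bounds of this order for an upper confidence bound algorithm. They left open both the extension to Thompson sampling and finite-time lower bounds. For structured problems, their bound is proportional to the dimension times the expected inverse of a clipped minimum gap. That gap is of order $1/m$ even for non-interacting agents, so this bound does not control the regret per agent uniformly in $m$. Sellke and Valiant [11] compare Thompson sampling with the optimal policy uniformly in the number of arms, for one pull per round and with mistakes in place of regret.

Frequentist bounds for combinatorial and multi-agent Thompson sampling contain terms that are exponential in $\rho$ [12, 13], and exponential regret does occur on some instances [13, 14]. Zhang and Combes [15] replace these terms by polynomials in the dimension and the inverse gap, using a sampler with boosted variance. Our results show that, on average over a smooth prior, the unmodified algorithm has regret linear in the size of the system.

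Lemma 1 descends from the isolation lemma of Mulmuley, Vazirani and Vazirani [16] and its bounded-density form due to Beier and Vöcking [17]. We borrow their device of conditioning on all weights but one. They use it to bound the gap between the two best solutions, whereas we bound the effect of a nonlinear perturbation. The backward recursion in Lemma 2 is in the spirit of the relaxations of Rakhlin, Shamir and Sridharan [18]. The gradual revelation of Gaussian information in Theorem 2 is related to Eldan's stochastic localisation [19].

## Conclusions

Under smooth priors, the Bayesian regret of MATS is linear in the number of local arms and polylogarithmic in time, on every coordination graph. For sparse Gaussian systems, the regret per agent has exact order $\log^2T$ at every size and horizon, and no policy improves on MATS by more than a constant factor. On large sparse Bernoulli systems, MATS has polylogarithmic regret per agent, while that of MAUCE grows polynomially in the horizon.

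## References

[1] T. Verstraeten, E. Bargiacchi, P. J. K. Libin, J. Helsen, D. M. Roijers and A. Nowé. Multi-agent Thompson sampling for bandit applications with sparse neighbourhood structures. arXiv:1911.10120, 2019.

[2] E. Bargiacchi, T. Verstraeten, D. M. Roijers, A. Nowé and H. van Hasselt. Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems. *ICML*, 2018.

[3] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15, 1987.

[4] A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

[5] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[6] E. Nelson. The free Markoff field. *Journal of Functional Analysis* 12, 1973.

[7] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17, 2016.

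[8] Z. Wen, B. Kveton and A. Ashkan. Efficient learning in large-scale combinatorial semi-bandits. *ICML*, 2015.

[9] S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. arXiv:1902.00681, 2019.

[10] J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.

[11] M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

[12] P. Perrault, E. Boursier, V. Perchet and M. Valko. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. *NeurIPS*, 2020.

[13] T. Jin, H.-L. Hsu, W. Chang and P. Xu. Finite-time frequentist regret bounds of multi-agent Thompson sampling on sparse hypergraphs. *AAAI*, 2024.

[14] R. Zhang and R. Combes. On the suboptimality of Thompson sampling in high dimensions. *NeurIPS*, 2021.

[15] R. Zhang and R. Combes. Thompson sampling for combinatorial bandits: polynomial regret and mismatched sampling paradox. *NeurIPS*, 2024.

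[16] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[17] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35, 2006.

[18] A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.

[19] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23, 2013.
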